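# A Switched Linear-Quadratic Problem Whose Nearly Optimal Stable Policies Are All Non-Borel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of steering a switched linear system to the origin at minimum total cost. There are finitely many modes, the cost per stage is a positive semidefinite quadratic form, and one mode terminates at once at cost $\|x\|^2$. This is a special case of Bertsekas' model of stable optimal control. We construct an instance in three dimensions, with fourteen modes and rational data, where no Borel stabilizing policy has a smaller worst-case excess cost over the unit ball than immediate termination. The bound also holds for Borel controllers that are time-varying, randomized, and equipped with a finite memory. Yet every problem of this class has, for each $\epsilon>0$, a stationary terminating policy that is within $\epsilon$ of the optimal stabilizing cost at all states. The proof of this last fact uses the axiom of choice, and it cannot be carried out in ZF with dependent choice if that theory is consistent with the axiom of determinacy.

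## 1. Introduction

This paper deals with the switched linear system and the cost per stage

$$x_{k+1}=A_{u_k}x_k,\qquad g(x_k,u_k)=x_k'Q_{u_k}x_k,\qquad k=0,1,\ldots, \tag{1.1}$$

where $x_k\in\mathbb R^n$, the control $u_k$ lies in a finite set $U$, and the matrices $Q_u$ are symmetric positive semidefinite. We assume throughout that $U$ contains a control called *stop*, with $A_u=0$ and $Q_u=I$. Thus the origin can always be reached in one step, at cost $\|x\|^2$.

A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ of functions $\mu_k:\mathbb R^n\to U$, and $J_\pi(x)$ is its total cost from $x$. It is *stationary* if all $\mu_k$ are equal, and *Borel* if all $\mu_k$ are Borel measurable. We call it *stabilizing* if $x_k\to0$ from every initial state, and *terminating* if it always reaches the origin in finitely many steps.

Let $J^*(x)$ be the infimum of the costs of all trajectories from $x$, and let $\hat J(x)$ be the infimum over those that converge to the origin. We measure a stabilizing policy by its *regret*

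$$\rho(\pi)=\sup_{\|x\|\le1}\big\{J_\pi(x)-\hat J(x)\big\}.$$

The policy that stops at once has regret at most 1.

Bertsekas [Ber17a] analyzes problems of this type on arbitrary spaces, using a *forcing function* $p$. A policy is $p$-stable from $x$ if its cost and $\sum_kp(x_k)$ are finite, and $\hat J_p$ is the optimal cost over such policies. In our case a convergent trajectory can be stopped late at negligible cost. Hence $\hat J_p=\hat J$ whenever $p$-stability implies convergence, and in particular $\hat J$ equals the optimal terminating cost $J^+$. We take $p(x)=\|x\|^2$.

It is shown in [Ber17a] that $\hat J$ solves Bellman's equation, and that it is the pointwise limit, as $\delta\downarrow0$, of the optimal costs $\hat J_\delta$ of the problems with cost per stage $g+\delta p$. Proposition 3.2 of that paper asserts more: an $\epsilon$-optimal policy of a perturbed problem is *$p$-$\epsilon$-optimal*, i.e., it is $p$-stable and satisfies

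$$J_\pi(x)\le\hat J(x)+\epsilon,\qquad\forall\ x. \tag{1.2}$$

The argument given there lets $\delta\downarrow0$ while retaining a policy that was chosen for one value of $\delta$. The same step occurs in [Ber17b], Prop. 3. This leaves open whether a stabilizing policy satisfying Eq. (1.2) exists, and whether it can be assembled from the solutions of the perturbed problems. We will see that for problem (1.1) it does exist, but that no Borel construction can produce it in the following example.

**Example 1.1 (A Three-Dimensional Problem).** The state is $x=(z,s,y)$. We associate a digit $d_a$ and a linear form $\phi_a$ with each of six letters $a$:

| $a$ | $\mathsf N$ | $\mathsf L$ | $\mathsf R$ | $\mathsf D$ | $\mathsf H$ | $\mathsf O$ |
|---|---|---|---|---|---|---|
| $d_a$ | $0$ | $2$ | $4$ | $6$ | $8$ | $10$ |
| $\phi_a(s,y)$ | $y$ | $y-s$ | $y+s$ | $2y$ | $y/2$ | $y$ |

The fourteen controls are as follows:

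| Control | Next state | Cost |
|---|---|---|
| read $a$ | $\big(11z-d_as,\ s,\ \phi_a(s,y)\big)$ | $0$ |
| fade $a$ | $\frac1{11}(11z-d_as,\ s,\ y)$ | $(s+2y)^2$ |
| jump | $(11z-10s,\ s,\ 0)$ | $y^2$ |
| stop | $(0,0,0)$ | $z^2+s^2+y^2$ |

Our main result is that in this example

$$\inf_{\pi\text{ stabilizing}}\rho(\pi)=0,\qquad\qquad \min_{\pi\text{ stabilizing and Borel}}\rho(\pi)=1. \tag{1.3}$$

This is the largest gap possible for problem (1.1). Moreover, no Borel stabilizing policy satisfies Eq. (1.2), however large $\epsilon$ is. Randomization and a finite memory do not help. Since each perturbed problem has a Borel optimal policy, the assertion of [Ber17a], Prop. 3.2, fails here for every $\delta$. The pointwise results quoted above are not affected.

Several known results point in the opposite direction. Without the stability requirement, finiteness of $U$ yields a Borel optimal stationary policy (Strauch [Str66]). Without the optimality requirement, a stabilizable switched system has a piecewise constant stabilizing feedback (Jungers and Mason [JuM17]). In a related switched setting, memory is not needed for stabilization [ADG26]. With positive definite weights, value iteration produces stabilizing and nearly optimal policies (Zhang, Hu, and Abate [ZHA12]).

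The closest negative results known to us concern abstract decision models. Blackwell [Bla65] has an example without Borel $\epsilon$-optimal policies, but its control set is uncountable and its optimal value function is not Borel. In our example $U$ is finite and $\hat J$ is upper semicontinuous. Ornstein [Orn69], and Blackwell and Ramakrishnan [BlR88], give stochastic problems where stationary policies are not uniformly nearly optimal. Like Ornstein, we look for states whose cost exceeds a supremum of other costs. Lower bounds against policies with a clock, or with a clock and a finite memory, are known for other criteria in countable stochastic models [KMS19], [MaM21], where measurability plays no role.

Our proof adapts the game method of Marks [Mar16], in which several winning strategies are played against one another; see also its hyperfinite version [CJM20]. We deal with memory through the Galvin–Prikry theorem, in the way it is used for the shift graph in [KST99]. The encoding of words by digits is a standard device [Pat70], [Moo90]. What we add is a game that can be played inside one fixed linear system, and a branching construction that allows the two methods to be combined.

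Section 2 contains preliminaries, and Section 3 proves the lower bound. In Section 4 we prove the existence of policies satisfying Eq. (1.2), and we show that the restrictions in the lower bound are needed.

## 2. Stable Policies and Borel Controllers

We first record some elementary facts about problem (1.1). Denote

$$\Delta(x,u)=g(x,u)+\hat J(A_ux)-\hat J(x).$$

Fix an ordering of $U$, and let $\mu_\delta(x)$ be the first control that attains the minimum in Bellman's equation for the perturbed problem,

$$\hat J_\delta(x)=\min_{u\in U}\big\{g(x,u)+\delta\|x\|^2+\hat J_\delta(A_ux)\big\}. \tag{2.1}$$

**Proposition 2.1:**

(a) The functions $\hat J$ and $\hat J_\delta$ are upper semicontinuous and homogeneous of degree two, and $\hat J_\delta\downarrow\hat J$ as $\delta\downarrow0$.

(b) We have $\Delta\ge0$, and the cost of a trajectory that converges to the origin is $\hat J(x_0)+\sum_k\Delta(x_k,u_k)$.

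(c) The policy $\mu_\delta$ is Borel, $p$-stable, and optimal for the perturbed problem.

**Proof:** (a) A trajectory with finite perturbed cost converges to the origin. Thus both functions are infima of quadratic forms, indexed by the finite control sequences that end with stop. The limit follows by interchanging this infimum with the infimum over $\delta$.

(b) Prefixing the control $u$ to a convergent trajectory shows that $\Delta\ge0$. The formula follows by telescoping, since $0\le\hat J(x_k)\le\|x_k\|^2\to0$.

(c) Measurability follows from part (a). Iteration of Eq. (2.1) shows that the perturbed cost of $\mu_\delta$ is at most $\hat J_\delta(x)\le(1+\delta)\|x\|^2$. **Q.E.D.**

**Definition 2.1:** A *Borel controller* consists of a countable set $M$ of memory states, a Borel rule that selects $m_0\in M$ from $x_0$, and probability distributions $\kappa_k(\cdot\mid x,m)$ on $U\times M$ that are Borel in $x$. At time $k$, the pair $(u_k,m_{k+1})$ is drawn from $\kappa_k(\cdot\mid x_k,m_k)$. The controller has *finite memory* if $M$ is finite. It is *stabilizing* if $x_k\to0$ with probability one from every $x_0$.

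For a controller $\pi$, we let $J_\pi$ be the expected cost and define $\rho(\pi)$ as before. A Borel policy is a nonrandomized controller with one memory state.

To combine stability and cost in one bounded quantity, we define the *loss* of a trajectory as

$$\Lambda=\begin{cases}\min\big\{1,\sum_kg(x_k,u_k)\big\}&\text{if }x_k\to0,\\ 1&\text{otherwise.}\end{cases}$$

If an initial segment has cost $\eta\le1$ and the remainder has loss $\Lambda'$, then

$$\Lambda=\min\{1,\eta+\Lambda'\}\ge\eta+(1-\eta)\Lambda'. \tag{2.2}$$

Given a finite-memory Borel controller, let $V_k(x,m)$ be the expected loss when it is started at time $k$ from $(x,m)$, and let

$$V_k(x)=\min_{m\in M}V_k(x,m).$$

These functions are Borel, since $\Lambda$ is a bounded Borel function of the trajectory (see [BeS78], Ch. 7).

We will use two results of descriptive set theory. Part (a) is due to Martin [Mar75], and part (b) to Galvin and Prikry [GaP73].

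**Proposition 2.2:**

(a) Consider an infinite game of perfect information where two players alternately choose moves from a countable set, and a legal move is always available. If the set of plays won by the first player is Borel in the product of the discrete topologies, then one of the players has a winning strategy.

(b) Let $S$ be an infinite set of positive integers. Suppose that its infinite subsets, viewed as elements of $\{0,1\}^S$, are partitioned into finitely many Borel classes. Then $S$ has an infinite subset all of whose infinite subsets belong to one class.

## 3. Restricted Optimization over Borel Controllers

This section is devoted to Example 1.1 and to the proof of the following proposition.

**Proposition 3.1 (Lower Bound):** Let $\pi$ be a finite-memory Borel controller for Example 1.1.

(a) For every $\theta>0$ there is a state $x$ with
$$\hat J(x)=0,\qquad\|x\|^2\le1+\theta,\qquad V_0(x)\ge1-\theta.$$

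(b) If $\pi$ is stabilizing, then $\rho(\pi)\ge1$, and $J_\pi$ is unbounded on the set where $\hat J=0$.

Informally, the digits of $z$ form a tape that the controller must read correctly. From time to time the tape offers a cheap jump. We will build tapes on which some offer must be accepted, while each offer is slightly too expensive to be consistent with the controller's own performance.

### 3.1. Tapes and Programs

A *tape* is an infinite sequence of letters $\omega=a_0a_1\cdots$. We write

$$\zeta(\omega)=\sum_{l=0}^\infty d_{a_l}11^{-l-1}\in[0,1],\qquad[\omega,y]=\big(\zeta(\omega),1,y\big).$$

The control read $a$ takes $[a\omega,y]$ to $[\omega,\phi_a(1,y)]$ at no cost.

For $i\ge1$, the *offer of order $i$* is the word $W_i=\mathsf H^i\mathsf O\mathsf D^i$. We let $W_0$ be the empty word. A *program* is a finite concatenation of the words $\mathsf N,\mathsf L,\mathsf R,\mathsf D,W_1,W_2,\ldots$, and its number of letters is denoted by $|w|$.

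Reading a program $w$ transforms the coordinate $y$ by an injective map $y\mapsto w(y)$ of $\mathbb Z$ into itself; each $W_i$ acts as the identity. We say that $w$ is *safe* for an integer $y$ if

$$|w'(y)|\ge2^i\qquad\text{whenever }w=w'W_iw''\text{ with }w',w''\text{ programs and }i\ge1.$$

It is safe for a set if it is safe for each element. If $w$ is safe for $F$ and $w'$ is safe for $w(F)$, then $ww'$ is safe for $F$.

**Proposition 3.2 (Forced Motion):** Let $\omega$ be a tape.

(a) If $w$ is safe for $y$, every trajectory from $[w\omega,y]$ with loss less than 1 begins by reading $w$, and so reaches $[\omega,w(y)]$ at no cost.

(b) For $i\ge1$, every trajectory from $[W_i\omega,1]$ with loss less than 1 begins with one of two segments of length $|W_i|$. The first reads $W_i$ and reaches $[\omega,1]$ at no cost. The second, called *acceptance*, uses jump in place of read $\mathsf O$ and reaches $[\omega,0]$ at cost $4^{-i}$.

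(c) We have $\hat J\big([W_1\omega,-1]\big)=0$.

**Proof:** (a), (b) Consider the set

$$Y=\big\{(z,s,y)\mid s>0,\text{ and either }z\le-1\text{ or }z\ge s+1\big\}.$$

For $0\le d\le10$, the two cases give $11z-ds\le-11$ and $11z-ds\ge s+11$, respectively. Hence $Y$ is invariant under every control except stop. Since $\|x\|\ge1$ on $Y$, a trajectory that enters $Y$ has loss 1.

Now consider a state $[a\omega',y]$ with $y\notin(-1,0)$. Stop and all the fade controls cost at least 1. A read or a jump that uses a digit other than $d_a$ produces a first coordinate equal to $\zeta(\omega')$ plus a nonzero even integer, so it leads into $Y$. Thus a trajectory with loss less than 1 must use read $a$, except that it may use jump if $a=\mathsf O$ and $|y|<1$.

In part (a), the third coordinate is an integer outside the offers, and has absolute value at least 1 within them. In part (b), it remains nonnegative, and it equals $2^{-i}$ at the letter $\mathsf O$. Both assertions follow.

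(c) Read $\mathsf H$, which gives $y=-1/2$, and then apply the fade controls for the successive letters of the tape. After $l$ fades the state has the form $11^{-l}[\omega',-1/2]$. This trajectory converges to the origin and has zero cost. **Q.E.D.**

### 3.2. A Game and Its Threshold

Fix a finite-memory Borel controller, and denote

$$Z=\big\{\omega\mid\hat J([\omega,0])=0\big\},\qquad v_k(\omega)=V_k\big([\omega,0]\big).$$

To arrive at a contradiction, *we assume that Prop. 3.1(a) fails for some $\theta>0$*. Propositions 3.3 and 3.4 are derived under this assumption.

For $\omega\in Z$, the state $x=[\mathsf N^k\omega,0]$ satisfies $\hat J(x)=0$ and $\|x\|^2\le1+11^{-2k}$. By Prop. 3.2(a), it also satisfies $V_0(x)\ge v_k(\omega)$. Therefore, for all sufficiently large $k$,

$$v_k(\omega)\le1-\theta,\qquad\forall\ \omega\in Z. \tag{3.1}$$

For a time $k$, a finite set $F\subset\mathbb Z\setminus\{0\}$, and a scalar $r$, we define a game $G(k,F,r)$. Set $F_0=F$. Players I and II alternate, with I moving first. Move number $l=0,1,\ldots$ is a pair $(w_l,F_{l+1})$ such that:

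1. $w_l$ is a nonempty program that is safe for $F_l$.
2. $F_{l+1}$ is a finite set of integers that is disjoint from $w_l(F_l)$.

The *outcome* is the tape $\omega=w_0w_1\cdots$. Player I wins if $\omega\in Z$ and $v_k(\omega)>r$, and otherwise II wins.

The move $(\mathsf N,\emptyset)$ is always legal, the outcome depends continuously on the play, and $Z$ and $v_k$ are Borel. By Prop. 2.2(a), one of the players has a winning strategy, and we say that this player *wins the game*. Define

$$c=\inf\big\{r\mid\text{for some }F,\text{ II wins }G(k,F,r)\text{ for all sufficiently large }k\big\}.$$

Equation (3.1) gives $c\le1-\theta$. If $r<0$, player I wins by opening with $(\mathsf{DDL}W_1,\emptyset)$. Indeed, this program is safe for $F$ because $|4y-1|\ge2$ for nonzero integers $y$, and the outcome lies in $Z$ by Prop. 3.2(c). Thus $0\le c<1$.

Let $\epsilon_j=(1-c)8^{-j}$ for $j\ge1$. A strategy that wins for II continues to win when $r$ is increased. Hence the definition of $c$ and determinacy yield:

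(G1) There is a set $F$ such that II wins $G(k,F,c+\epsilon_j)$ for all sufficiently large $k$.

(G2) For every $F$, player I wins $G(k,F,c-\epsilon_j)$ for infinitely many $k$.

### 3.3. Combining the Winning Strategies

We next construct tapes that are outcomes of infinitely many of these games at once. It is essential that the order of each offer can be changed without changing the later blocks of the tape.

**Proposition 3.3:** There exist times $k_1<k_2<\cdots$ and programs

$$B_{j,i}=\alpha_{j,i}W_i\beta_j,\qquad j\ge1,\quad0\le i\le j,$$

called *blocks*, with the following properties.

(a) We have $|B_{j,i}|=k_{j+1}-k_j$. The program $\alpha_{j,i}$ is safe for 0 and maps it to 1, and the program $\beta_j$ is safe for 1 and maps it to 0.

(b) For any sequence $\{i_j\}$ with $0\le i_j\le j$, the tapes $\omega_j=B_{j,i_j}B_{j+1,i_{j+1}}\cdots$ satisfy

$$\omega_j\in Z\quad\Longrightarrow\quad v_{k_j}(\omega_j)\le c+\epsilon_j, \tag{3.2}$$

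$$\beta_j\omega_{j+1}\in Z,\qquad v_{k_{j+1}-|\beta_j|}(\beta_j\omega_{j+1})>c-\epsilon_j. \tag{3.3}$$

**Proof:** An *agent* consists of:

- one of the games, together with a winning strategy for one of its players;
- a finite play, consistent with this strategy, in which the opponent is to move;
- a *pending program* $w$, possibly empty, that is safe for the last set $F_l$ of this play.

The *claim* of the agent is the set $w(F_l)$. We use two operations on agents.

To *show* an agent a program $w'$ that is safe for its claim is to replace $w$ by $ww'$. The claim is thereby replaced by its image under $w'$.

Suppose that $w$ is nonempty and $S$ is a finite set of integers disjoint from the claim. To *give the agent a turn against $S$* is to extend its play by the legal opponent's move $(w,S)$ and by the reply $(w',F')$ of its strategy, and to empty the pending program. By the rules of the game, $w'$ is safe for $S$, and the new claim $F'$ is disjoint from $w'(S)$.

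We proceed in rounds $j=1,2,\ldots$. Round $j$ begins with a time $t_j$ and finitely many agents, whose claims are pairwise disjoint and do not contain 0. Initially $t_1=0$ and there are no agents.

*Step 1 (Choice of parameters).* Let $F$ be given by (G1), and let $C'$ be the union of the current claims. Choose $e\ge0$ such that $2^eC'$ is disjoint from $F$, and put $C=2^eC'\cup F$. This is a finite set of nonzero integers. We may therefore choose nonnegative integers $e_0<\cdots<e_j$ such that the sets

$$C_i=1+2^{e_i}C,\qquad i=0,\ldots,j,$$

are pairwise disjoint, and all their elements have absolute value at least $2^j$. Put

$$\alpha_{j,i}=\mathsf N^{b_i}\mathsf D^{e_i}\mathsf R,\qquad\bar F=\{1\}\cup C_0\cup\cdots\cup C_j,$$

where the $b_i$ are chosen so that all the programs $\alpha_{j,i}W_i$ have the same length $\ell$. Note that $0\notin\bar F$.

With $F$, $\bar F$, and $\ell$ now fixed, (G1) and (G2) provide a time $k_j\ge t_j+e$ such that

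$$\text{II wins }G(k_j,F,c+\epsilon_j),\qquad\text{I wins }G(k_j+\ell,\bar F,c-\epsilon_j). \tag{3.4}$$

*Step 2 (A new agent for II).* Show $\gamma_j=\mathsf D^e\mathsf N^{k_j-t_j-e}$ to all agents. Then add an agent for the first game in Eq. (3.4), with empty play and empty pending program. Its claim is $F$. The claims are now pairwise disjoint, with union $C$.

*Step 3 (Branching).* Replace every agent by $j+1$ copies, and show $\alpha_{j,i}W_i$ to copy number $i$. This program is safe for $C$ and maps it injectively onto $C_i$. Hence the claims of all the copies are pairwise disjoint, with union $\bar F\setminus\{1\}$.

*Step 4 (A new agent for I).* Let $(w,F')$ be the opening move of a winning strategy in the second game of Eq. (3.4). Since $w$ is safe for $\bar F$, we can show it to all agents. Then add an agent with this strategy, this one-move play, and an empty pending program. Place a *marker* at the integer $w(1)$. Since $F'$ is disjoint from $w(\bar F)$, the claims are pairwise disjoint and avoid the marker.

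*Step 5 (Turns).* Go through all the agents except the one added in Step 4. Give each a turn against the set consisting of the marker and the current claims of all other agents. Its pending program is nonempty by Step 3. Show the program in its reply to all other agents, and apply it to the marker. After each such operation the claims are still pairwise disjoint and avoid the marker. Finally, move the marker to 0 with a power of $\mathsf L$ or $\mathsf R$, and show this program to all agents.

Let $\sigma_j$ be the concatenation of the programs produced in Steps 4 and 5, and put $t_{j+1}=k_j+\ell+|\sigma_j|$. The conditions for beginning round $j+1$ are satisfied.

Having carried out all rounds, set $\beta_j=\sigma_j\gamma_{j+1}$. The program $\sigma_j$ is safe for 1 and maps it to 0, while $\gamma_{j+1}$ contains no offers and fixes 0. Also $\ell+|\beta_j|=k_{j+1}-k_j$. This proves part (a).

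For part (b), fix $\{i_j\}$ and follow an agent from the moment it is added, passing to copy number $i_h$ at the branching in round $h$. It receives a turn in every round after the one in which it was added. We thus obtain an infinite play that is consistent with its winning strategy. For the agent added in Step 2 of round $j$, the outcome is $\omega_j$, which gives Eq. (3.2). For the agent added in Step 4, the outcome is $\beta_j\omega_{j+1}$, which gives Eq. (3.3). **Q.E.D.**

We say that a trajectory from $[\omega_j,0]$ *departs* at the first time it does anything other than read the next letter of $\omega_j$.

**Proposition 3.4:** Let the sequence $\{i_j\}$ of Prop. 3.3(b) be unbounded. For every $j$ there is a memory state $m$ such that, when the controller is started at time $k_j$ from $\big([\omega_j,0],m\big)$:

(a) The probability that it never departs is at most $8^{-j}$.

(b) The probability that it departs within a block $B_{h,i_h}$ with $i_h\le j$ is at most $2^{1-j}$.

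**Proof:** From $[\omega_j,0]$ one may read up to any block $h\ge j$ with $i_h\ge1$, and accept the offer that follows $\alpha_{h,i_h}$. This costs $4^{-i_h}$ and leads to $[\beta_h\omega_{h+1},0]$, where $\hat J=0$ by Eq. (3.3). Since $\{i_h\}$ is unbounded, we have $\omega_j\in Z$. By Eq. (3.2), there is an $m$ for which the expected loss is at most $c+\epsilon_j$.

Let $q_h$ be the probability that the trajectory begins in the way just described, with $q_h=0$ if $i_h=0$. Put $q=1-\sum_{h\ge j}q_h$. A trajectory that never departs keeps $s=1$, and so has loss 1. By Props. 3.2 and 3.3(a), the loss is therefore 1 on the entire remaining event, which has probability $q$.

Condition on acceptance in block $h$, and write $\eta=4^{-i_h}$. By Eqs. (2.2) and (3.3), the expected loss is at least

$$\eta+(1-\eta)(c-\epsilon_h)\ge c+(1-c)(\eta-8^{-h})\ge c+\tfrac12(1-c)\eta,$$

where the last step uses $\eta\ge4^{-h}$ and $h\ge1$. We average over all cases, subtract $c$, and divide by $1-c$, to obtain

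$$q+\frac12\sum_{h\ge j}q_h4^{-i_h}\le8^{-j}.$$

The probability in part (a) is at most $q$. The probability in part (b) is at most $q+\sum_{h:\,i_h\le j}q_h\le2\cdot4^j\cdot8^{-j}$. **Q.E.D.**

For a policy, this is already a contradiction. Take $i_j=j$. All probabilities are 0 or 1, so for $j\ge2$, part (b) shows that the policy started at time $k_j$ does not depart in block $j$. Having no memory, the policy started at time $k_2$ then never departs, contrary to part (a). A controller with memory could try to count the offers that it declines, and we now exclude this possibility.

### 3.4. Finite Memory

**Proof of Prop. 3.1:** (a) Let $K=|M|$. With an infinite set $T=\{\tau_0<\tau_1<\cdots\}$ of positive integers, associate the sequence

$$i_h=\begin{cases}\tau_l&\text{if }h=\tau_{K+l}\text{ for some }l\ge0,\\0&\text{otherwise.}\end{cases}$$

It is unbounded and satisfies $i_h\le h$. Let $\omega(T)$ be the corresponding tape $\omega_{\tau_K}$, and let $T^l=\{\tau_l,\tau_{l+1},\ldots\}$. The part of $\omega(T)$ that begins with block $\tau_{K+l}$ is exactly $\omega(T^l)$.

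Define a $K\times K$ substochastic matrix $P(T)$ as follows. Start the controller at time $k_{\tau_K}$ from $\big([\omega(T),0],m\big)$. The entry $P(T)_{mm'}$ is the probability that it reaches time $k_{\tau_{K+1}}$ without departing, and is then in memory state $m'$. The map $T\mapsto\omega(T)$ is continuous and the two times are locally constant, so $P$ is Borel.

Apply Prop. 3.4 with $j=\tau_K$. The blocks with $\tau_K\le h<\tau_{2K}$ have $i_h\le\tau_{K-1}<j$. Hence there is a memory state $m(T)$ such that

$$\big(P(T^0)\cdots P(T^{K-1})\mathbf 1\big)_{m(T)}\ge1-2^{1-\tau_K}, \tag{3.5}$$

$$\lim_{h\to\infty}\big(P(T^0)\cdots P(T^{h-1})\mathbf 1\big)_{m(T)}\le\tfrac18, \tag{3.6}$$

where $\mathbf 1$ is the vector of ones.

We use the maximum absolute row sum norm. For each $l$, the substochastic matrices can be partitioned into finitely many Borel sets of diameter at most $2^{-l}$. Repeated use of Prop. 2.2(b) gives infinite sets $S_0\supset S_1\supset\cdots$ such that $P$ varies by at most $2^{-l}$ over the infinite subsets of $S_l$.

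Choose $T$ with $\tau_l\in S_l$ for all $l$, and write $P_l=P(T^l)$. Since $T^l\subset S_l$, the sequence $\{P_l\}$ converges to a substochastic matrix $\bar P$, with $\|P_l-\bar P\|\le2^{-l}$. By telescoping,

$$\big\|P_l\cdots P_{l+h-1}-\bar P^h\big\|\le2^{1-l},\qquad\forall\ l\ge0,\ h\ge1. \tag{3.7}$$

Let $m$ be equal to $m(T^l)$ for infinitely many $l$. Applying Eq. (3.5) to these sets $T^l$ and taking the limit, we obtain $(\bar P^K\mathbf 1)_m=1$. Every memory state that is reachable from $m$ under $\bar P$ is reachable in at most $K-1$ steps, so its row of $\bar P$ sums to 1. Consequently $(\bar P^h\mathbf 1)_m=1$ for all $h$.

Now take $l\ge2$ with $m(T^l)=m$. By Eq. (3.7), we have $(P_l\cdots P_{l+h-1}\mathbf 1)_m\ge1/2$ for all $h$. This contradicts Eq. (3.6) for $T^l$, and proves part (a).

(b) For $\lambda>0$, apply part (a) to the controller that acts at $x$ as $\pi$ acts at $\lambda x$. This controller is stabilizing, so its expected cost is at least its expected loss. By homogeneity, we obtain a state $\bar x=\lambda x$ with

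$$\hat J(\bar x)=0,\qquad\|\bar x\|^2\le\lambda^2(1+\theta),\qquad J_\pi(\bar x)\ge\lambda^2(1-\theta).$$

The choice $\lambda^2=1/(1+\theta)$, with $\theta\downarrow0$, gives $\rho(\pi)\ge1$. The choice $\theta=1/2$, with $\lambda\to\infty$, gives the second assertion. **Q.E.D.**

It follows that in Example 1.1 the perturbation method makes no progress in the worst case. By Prop. 2.1(c),

$$\sup_{\|x\|\le1}\big\{\hat J_\delta(x)-\hat J(x)\big\}\ge\rho(\mu_\delta)\ge1,\qquad\forall\ \delta>0.$$

Letting $\delta$ depend on the time and, in a Borel way, on the current state cannot help: the resulting policy either fails to stabilize or has regret at least 1. The same alternative holds for every iterate of the perturbed policy iteration method of [Ber17a], Section 4.2, if it starts from a Borel policy and breaks ties by a fixed ordering of $U$.

**Example 3.1 (A Bilinear System with a Binary Input).** Two controls suffice if we enlarge the state and drop the requirement of a one-step stop. Label the controls of Example 1.1 by the binary strings of length four, giving stop the label $1111$ and the two spare labels. The new state has a component $x_\sigma\in\mathbb R^3$ for each binary string $\sigma$ of length at most three, so it lies in $\mathbb R^{45}$. The input $u\in\{0,1\}$ produces the next state

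$$x^+_{\sigma u}=x_\sigma,\quad x^+_{\sigma(1-u)}=0\quad(|\sigma|\le2),\qquad x^+_\emptyset=\sum_{|\sigma|=3}A_{\sigma u}x_\sigma,$$

at cost $\sum_{|\sigma|=3}x_\sigma'Q_{\sigma u}x_\sigma$. Eight consecutive ones bring every state to the origin.

On the subspace where only $x_\emptyset$ is nonzero, four steps reproduce one step of Example 1.1. Thus a stabilizing finite-memory Borel controller for the new system induces one for Example 1.1, with the same costs. By Prop. 3.1(b), its cost is unbounded over the states whose optimal terminating cost is zero.

## 4. Existence of Nearly Optimal Stable Policies

We return to the general problem (1.1). The next proposition recovers, for this problem, the existence conclusion of [Ber17a], Prop. 3.2, and completes the proof of Eq. (1.3). It reduces the problem to countable sets, on which we patch policies together in the manner of Ornstein [Orn69].

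**Proposition 4.1 (Existence of a $p$-$\epsilon$-Optimal Policy):** For every $\epsilon>0$, problem (1.1) has a stationary terminating policy $\mu$ such that $J_\mu(x)\le\hat J(x)+\epsilon$ for all $x\in\mathbb R^n$.

**Proof:** Let $\mathbb F$ be the countable field generated by the entries of the matrices $A_u$. Let $E(x)\subset\mathbb R$ be the vector space over $\mathbb F$ spanned by the coordinates of $x$. Call two states equivalent if they have the same space $E(x)$. Every equivalence class is countable. Since $E(A_ux)\subset E(x)$ and $\dim E(x)\le n$, a trajectory visits at most $n$ classes other than $\{0\}$, and never returns to a class that it has left.

By the axiom of choice, select an enumeration $x^1,x^2,\ldots$ of each nonzero class. For each $x^i$, choose a finite trajectory $\Gamma_i$ from $x^i$ to the origin, along which the sum of $\Delta$ is at most $\epsilon2^{-i}/n$. This is possible by Prop. 2.1(b). Since $\Delta\ge0$, we may delete cycles and assume that $\Gamma_i$ repeats no state.

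For $x$ in this class, let $i(x)$ be the least $i$ such that $\Gamma_i$ passes through $x$, and let $\mu(x)$ be the control that $\Gamma_{i(x)}$ uses at $x$. Define $\mu(0)$ arbitrarily.

While a trajectory of $\mu$ remains in one class, the index $i(x_k)$ is nonincreasing. While the index equals $i$, the trajectory follows a segment of $\Gamma_i$. Hence it leaves the class after finitely many steps, over which the sum of $\Delta$ is at most $\epsilon/n$. Thus $\mu$ is terminating, and the bound follows from Prop. 2.1(b). **Q.E.D.**

The use of choice is essential. Let ZF denote set theory without choice, and DC the axiom of dependent choice. Let AD be the axiom of determinacy, which asserts Prop. 2.2(a) without the Borel hypothesis.

**Proposition 4.2:** In ZF+DC+AD, every stabilizing policy for Example 1.1 has regret at least 1. Hence, if ZF+DC+AD is consistent, Prop. 4.1 is not provable in ZF+DC.

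**Proof:** For an arbitrary policy, $V_k(x)$ is the loss of a single trajectory, so no measurability is needed to define it. In Sections 3.1–3.3, the Borel property was otherwise used only for the determinacy of the games, and the rounds in Prop. 3.3 require only DC. The paragraph following Prop. 3.4 gives the contradiction without Prop. 2.2(b). The scaling argument is unchanged. **Q.E.D.**

Finally, we show that three features of Prop. 3.1 cannot be removed: the discontinuity of $\hat J$, the finiteness of the memory, and the requirement of near-optimality at every state. Part (c) below is a counterpart of the classical almost-everywhere results for stationary policies in gambling theory (see [Sud69]).

**Proposition 4.3:** Consider problem (1.1), and let $\epsilon>0$.

(a) If $\hat J$ is continuous, and in particular if $J^*=\hat J$, then $\rho(\mu_\delta)\to0$ as $\delta\downarrow0$.

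(b) There is a stabilizing Borel controller with countably many memory states that satisfies Eq. (1.2).

(c) For every Borel probability measure $\nu$ on $\mathbb R^n$, there is a stationary Borel $p$-stable policy $\mu$ with $J_\mu\le\hat J+\epsilon$ at $\nu$-almost every state.

**Proof:** Put $h_\delta=\hat J_\delta-\hat J$. By Prop. 2.1, we have $J_{\mu_\delta}-\hat J\le h_\delta$ and $h_\delta\downarrow0$.

(a) If $\hat J$ is continuous, then $h_\delta$ is upper semicontinuous, so Dini's theorem gives uniform convergence on the unit ball. Since $U$ is finite, $J^*$ is the increasing limit of the continuous finite-horizon optimal costs ([Ber17a], Prop. 2.1(d)), and is therefore lower semicontinuous. Thus $J^*=\hat J$ implies continuity.

(b) Store the least positive integer $i$ with $h_{1/i}(x_0)\le\epsilon$, and use $\mu_{1/i}$ forever.

(c) For $u=\mu_\delta(x)$, Eq. (2.1) gives

$$h_\delta(x)=\Delta(x,u)+\delta\|x\|^2+h_\delta(A_ux). \tag{4.1}$$

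For $i\ge1$, choose $\delta_i$ such that the Borel set $X_i=\{x\mid h_{\delta_i}(x)\le\epsilon2^{-i}\}$ has measure at least $1-1/i$. By Eq. (4.1), $X_i$ is invariant under $\mu_{\delta_i}$. At a state in $\bigcup_iX_i$, use $\mu_{\delta_i}$ with the least $i$ such that the state lies in $X_i$. At all other states, stop.

Along a trajectory that starts in $\bigcup_iX_i$, this index is nonincreasing and hence eventually constant. The policy is therefore $p$-stable. By Eq. (4.1), the steps with index $i$ contribute at most $\epsilon2^{-i}$ to the sum of $\Delta$, and Prop. 2.1(b) completes the proof. **Q.E.D.**

## 5. Concluding Remarks

The pointwise approximation theory of stable optimal control cannot be strengthened to a uniform one with Borel policies, even for a three-dimensional switched linear-quadratic problem that can be terminated in one step. For problem (1.1), uniformly nearly optimal stable policies exist, but no method that produces a Borel controller with finite memory can find them in general. By Prop. 4.3(a), a positive lower bound on the regret of Borel policies is possible only when $J^*\ne\hat J$, which is the case that the theory of [Ber17a] was designed to treat.

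We do not know whether an example exists in dimension two. We have also not determined whether the lower bound extends, in ZFC, to the analytically measurable policies of [BeS78], or how fast a time-dependent number of memory states must grow to overcome it in Example 1.1.

## 6. References

[ADG26] Alves Lima, T., Della Rossa, M., and Girard, A., 2026. "Feedback Stabilization of Switched Systems: Memory Is Not Needed," arXiv:2605.19709.

[BeS78] Bertsekas, D. P., and Shreve, S. E., 1978. Stochastic Optimal Control: The Discrete Time Case, Academic Press, N.Y.

[Ber17a] Bertsekas, D. P., 2017. "Stable Optimal Control and Semicontractive Dynamic Programming," Report LIDS-P-3506, arXiv:1712.06659. Proposition numbers refer to this version.

[Ber17b] Bertsekas, D. P., 2017. "Proper Policies in Infinite-State Stochastic Shortest Path Problems," arXiv:1711.10129.

[BlR88] Blackwell, D., and Ramakrishnan, S., 1988. "Stationary Plans Need Not Be Uniformly Adequate for Leavable, Borel Gambling Problems," Proc. Amer. Math. Soc., Vol. 102, pp. 1024-1027.

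[Bla65] Blackwell, D., 1965. "Discounted Dynamic Programming," Ann. Math. Statist., Vol. 36, pp. 226-235.

[CJM20] Conley, C. T., Jackson, S., Marks, A. S., Seward, B., and Tucker-Drob, R. D., 2020. "Hyperfiniteness and Borel Combinatorics," J. Eur. Math. Soc., Vol. 22; arXiv:1611.02204.

[GaP73] Galvin, F., and Prikry, K., 1973. "Borel Sets and Ramsey's Theorem," J. Symbolic Logic, Vol. 38, pp. 193-198.

[JuM17] Jungers, R. M., and Mason, P., 2017. "On Feedback Stabilization of Linear Switched Systems via Switching Signal Control," SIAM J. Control Optim., Vol. 55, pp. 1179-1198.

[KMS19] Kiefer, S., Mayr, R., Shirmohammadi, M., and Totzke, P., 2019. "Büchi Objectives in Countable MDPs," arXiv:1904.11573.

[KST99] Kechris, A. S., Solecki, S., and Todorcevic, S., 1999. "Borel Chromatic Numbers," Adv. Math., Vol. 141, pp. 1-44.

[MaM21] Mayr, R., and Munday, E., 2021. "Strategy Complexity of Mean Payoff, Total Payoff and Point Payoff Objectives in Countable MDPs," arXiv:2107.03287.

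[Mar16] Marks, A. S., 2016. "A Determinacy Approach to Borel Combinatorics," J. Amer. Math. Soc., Vol. 29, pp. 579-600.

[Mar75] Martin, D. A., 1975. "Borel Determinacy," Ann. of Math., Vol. 102, pp. 363-371.

[Moo90] Moore, C., 1990. "Unpredictability and Undecidability in Dynamical Systems," Phys. Rev. Lett., Vol. 64, pp. 2354-2357.

[Orn69] Ornstein, D., 1969. "On the Existence of Stationary Optimal Strategies," Proc. Amer. Math. Soc., Vol. 20, pp. 563-569.

[Pat70] Paterson, M. S., 1970. "Unsolvability in 3 × 3 Matrices," Studies in Appl. Math., Vol. 49, pp. 105-107.

[Str66] Strauch, R., 1966. "Negative Dynamic Programming," Ann. Math. Statist., Vol. 37, pp. 871-890.

[Sud69] Sudderth, W. D., 1969. "On the Existence of Good Stationary Strategies," Trans. Amer. Math. Soc., Vol. 135, pp. 399-414.

[ZHA12] Zhang, W., Hu, J., and Abate, A., 2012. "Infinite-Horizon Switched LQR Problems in Discrete Time: A Suboptimal Algorithm with Performance Analysis," IEEE Trans. on Automatic Control, Vol. 57, pp. 1815-1821.
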